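# A Criterion for Borel Summability of the Expansion around the Kalman–Bucy Filter, and its Application to the Cubic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear filter can be expanded around the Kalman–Bucy filter in powers of a noise parameter, with coefficients that solve finite-dimensional equations. We ask whether this series determines the filter at a fixed noise level. We work at a fixed time, with additive noise and a known initial state. Up to bounded terms that are analytic in a complex cone, the drift is linear and each sensor is a polynomial in one linear form. The answer is governed by the least-squares cost of tracking the noise-free output. If this cost has no critical point besides its minimum, the series is almost surely Borel summable. Explicit reweightings of its first $N$ terms then converge to the exact filter at every noise level, at a stretched exponential rate. If there are other critical points, all nondegenerate, summability fails for some conditional moment. The first case includes the weak cubic sensor started at zero. For that model we also prove that, at almost every time, the series itself almost surely has radius of convergence zero.

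## 1 Introduction

The filtering problem is to compute $E[f(X_t)\mid\mathcal Y_t]$, where $X$ is a hidden diffusion and $\mathcal Y_t$ is generated by noisy observations up to time $t$. Linear models are solved by the Kalman–Bucy filter. Already for the cubic sensor, no exact finite-dimensional filter exists (Hazewinkel, Marcus and Sussmann 1983). It is therefore natural to expand around the linear case.

We consider the model
$$dX_s=A(X_s)\,ds+\epsilon B\,dV_s,\qquad dY_s=\epsilon^{-1}\{h(X_s)-h(x_s)\}\,ds+dW_s. \tag{1.1}$$
Here $V,W$ are independent Brownian motions, $B$ is a constant matrix, $X_0=x_0\in\mathbb R^d$, $Y_0=0$, and $\dot x_s=A(x_s)$. Equivalently, $h(X)$ is observed in noise of size $\epsilon$. As $\epsilon\to0$, the filter for $(X-x)/\epsilon$ tends to a Kalman–Bucy filter.

Two models of Kurisaki (2025) are of this form. Small system noise with observation noise of size one is obtained by using the sensor $\lambda h$ and setting $\lambda=\epsilon$ after expanding. The *weak cubic sensor*
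$$d\xi_s=a\xi_s\,ds+dV_s,\quad \xi_0=0,\qquad dY_s=(c\xi_s+\nu\xi_s^3)\,ds+dW_s \tag{1.2}$$
is obtained with $h(x)=cx+x^3$, $\xi=X/\epsilon$ and $\nu=\epsilon^2$.

The relevant earlier work falls into three groups.

**(i) Finite-dimensional approximate filters.** Hazewinkel (1981) noted that the estimation algebra of the weak cubic sensor is finite-dimensional modulo each power of $\nu$. He raised the possibility of a convergent sequence of approximate filters. Asymptotic results were obtained by Sussmann (1982), by Blankenship, Liu and Marcus (1983) and, for small observation noise, by Picard (1986).

**(ii) Expansions of arbitrary order.** Kurisaki (2025) computed the coefficients from the law of the linear smoother. Remainder estimates of each fixed order and finite recursions were then proved in Kurisaki (2026a,b,c). These results concern the limit $\epsilon\to0$. At fixed $\nu$, the simulations of Kurisaki (2025) show that higher orders can increase the error. That paper attributes this to times at which $\nu|\xi_t|^3>1$, and clips the terms using a parameter tuned by simulation.

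**(iii) Summation of Laplace expansions.** Asymptotic expansions of Laplace integrals on Wiener space go back to Schilder (1966); see also Ben Arous (1988). Borel summability is known for anharmonic oscillators (Graffi, Grecchi and Simon 1970) and for certain semiclassical partition functions (Hargé 2013). The principle that an integral with a single real critical point is Borel summable is classical in finite dimensions. Serone, Spada and Villadoro (2017) developed it for path integrals at a physical level of rigour.

In this paper we prove this principle for the filter, together with a converse. We call a nonzero critical point of the least-squares tracking cost a *false track*. Under Assumption (A) of Section 2, and at a fixed time, our results are the following.

1. Without false tracks, the Borel sums of the numerator and denominator of the filter give the exact filter for every $\epsilon>0$. If false tracks exist and are all nondegenerate, summability fails (Theorem 3.1).
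2. There are no false tracks if $x_0$ is an equilibrium and the noise is nondegenerate, if the state is scalar and the sensors are monotone, or if the sensor is weak enough (Proposition 4.1).
3. Without false tracks, deterministic weights applied to the first $N$ coefficients give an error $O(\exp(-N^{2b}/2\epsilon^2))$ for some $b>0$ (Theorem 4.3).
4. For (1.2), at almost every time, the series of the conditional mean almost surely diverges for every $\nu\ne0$ (Theorem 4.4).

Thus, for (1.2), the truncated filters diverge whatever the size of $\nu|\xi_t|^3$. A linear reweighting of the same coefficients gives a convergent sequence of the kind Hazewinkel envisaged.

Section 2 fixes the setting. Section 3 states the main theorem, explains the idea, and gives the proof. Section 4 contains the applications, and Section 5 discusses the limits of the results.

## 2 Filtering theory

Fix $t>0$. We assume the following throughout.

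**Assumption (A).** We have $A(x)=A_0x+\tilde A(x)$ and $h_j(x)=P_j(c_j\cdot x)+\tilde h_j(x)$, with a real matrix $A_0$, real vectors $c_j$ and real polynomials $P_j$. For some $\delta_0>0$, the real functions $\tilde A,\tilde h_j$ have bounded holomorphic extensions to
$$\{(1+\tau)x+b:\ x\in\mathbb R^d,\ \tau\in\mathbb C,\ b\in\mathbb C^d,\ |\tau|,|b|<\delta_0\}.$$

For example, $\tilde A$ and $\tilde h$ may be finite sums of products of functions $\tanh(c\cdot x+c')$. Put $\ell_j=\max(1,\deg P_j)$ and $\ell=\max_j\ell_j$. Dot products of complex vectors are bilinear.

For a continuous path $\omega$ with $\omega_0=0$, define
$$\phi_s(\omega)=x_0+\int_0^sA(\phi_r(\omega))\,dr+B\omega_s,\qquad H_s(\omega)=h(\phi_s(\omega))-h(x_s),$$
and $\Phi(\omega)=\frac12\int_0^tH_s\cdot H_s\,ds$. Let $\mathbb H$ be the Cameron–Martin space, with product $\omega\cdot\omega'$ and norm $|\omega|$. The tracking cost is
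$$S(\omega)=\tfrac12\,\omega\cdot\omega+\Phi(\omega).$$
This is the functional of Mortensen (1968) for the noise-free output. Its minimum is $S(0)=0$, and $\nabla^2S(0)\ge\mathrm{Id}$. A **false track** is a critical point $\omega\ne0$ of $S$ in $\mathbb H$. It is nondegenerate if $\nabla^2S(\omega)$ is invertible.

The critical points are given by $\dot\omega=-B^\top p$, where
$$\dot\phi=A(\phi)-BB^\top p,\qquad \dot p=-\nabla A(\phi)^\top p-\nabla h(\phi)^\top H,\qquad \phi_0=x_0,\quad p_t=0. \tag{2.1}$$
In particular they are smooth, and distinct critical points have distinct endpoints $\phi_t$.

**Lemma 2.1.** *For some $\delta>0$, the maps $\phi,H,\Phi$ extend holomorphically to the paths $\zeta=(1+\tau)\omega+b$ with $\omega$ real and $|\tau|,\|b\|_\infty<\delta$. For such paths,*
$$|H_{j,s}(\zeta)-(1+\tau)^{\ell_j}H_{j,s}(\omega)|\le C(|\tau|+\|b\|_\infty)(1+|H_s(\omega)|)^{1-1/\ell}, \tag{2.2}$$
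*and $|\nabla h(\phi_s(\zeta))|\le C(1+|H_s(\omega)|)^{1-1/\ell}$. Each derivative in $(\tau,b)$ of $H$, as an element of $L^2[0,t]$, is $O((1+\Phi(\omega))^{1/2})$. Each such derivative of $\Phi$ is $O(1+\Phi(\omega))$. Moreover,*
$$D\Phi(\omega)[\omega]\ge\Phi(\omega)-C,\qquad DS(\omega)[\omega]\ge S(\omega)-C. \tag{2.3}$$

*Proof.* Write $\phi(\zeta)=(1+\tau)\phi+\psi$ with $\phi=\phi(\omega)$. Then
$$\psi_s=-\tau x_0+Bb_s+\int_0^s\{A_0\psi+\tilde A((1+\tau)\phi+\psi)-(1+\tau)\tilde A(\phi)\}\,dr.$$
By Cauchy's estimate, the integrand is Lipschitz in $\psi$ and is $O(|\tau|+|\psi|)$, uniformly in $\omega$. Hence the solution exists, is holomorphic, and satisfies $\|\psi\|_\infty\le C(|\tau|+\|b\|_\infty)$.

Expanding $P_j$ gives (2.2) and the gradient bound. The derivative bounds follow from Cauchy's estimate after decreasing $\delta$. Differentiating (2.2) in $\tau$ gives
$$D\Phi(\omega)[\omega]\ge2\Phi-C\int_0^t(1+|H_s|)^{2-1/\ell}ds,$$
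and Young's inequality yields (2.3). ∎

In particular, $\nabla\Phi$ is a compact map on $\mathbb H$. By (2.3), the critical set of $S$ is compact.

Let $Q$ be Wiener measure for $Y$, and write $I(K)=\int_0^tK_s\cdot dY_s$. The law of $Y$ in (1.1) is equivalent to $Q$, so "almost surely" has the same meaning for all $\epsilon$. For a polynomial $f$, the Kallianpur–Striebel formula reads
$$E[f(X_t)\mid\mathcal Y_t]=\pi^\epsilon(f)=\frac{\rho^\epsilon(f)}{\rho^\epsilon(1)},\qquad \rho^\epsilon(f)=E_V[G(\epsilon,V)],$$
$$G(\epsilon,\xi)=f(\phi_t(\epsilon\xi))\exp\{\epsilon^{-1}I(H(\epsilon\xi))-\epsilon^{-2}\Phi(\epsilon\xi)\}.$$
Since $H(0)=0$, the map $\epsilon\mapsto G(\epsilon,V)\in L^1(Q)$ is smooth on $[0,1]$. By Girsanov's theorem, the norms of its derivatives are bounded by polynomials in $\|V\|_\infty$. We thus obtain the expansion
$$\rho^\epsilon(f)\sim\sum_k\rho_k(f)\epsilon^k,\qquad \rho_k(f)=\frac1{k!}E_V[\partial_\epsilon^kG(0,V)].$$
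Up to the factor $\rho_0(1)>0$, these coefficients are moments of polynomial functionals under the linear smoother. Finite-dimensional recursions for such moments are given in Kurisaki (2025, 2026b).

We call a function $F(\epsilon)$ **Borel summable** if, for some $\beta,R>0$, it extends holomorphically to
$$\Sigma(\beta,R)=\{0<|\epsilon|<R,\ |\arg\epsilon|<\pi/4+\beta\}$$
and satisfies there
$$|F^{(k)}(\epsilon)|\le C_0C_1^k\,k!\,\Gamma(1+k/2)\qquad(k\ge0). \tag{2.4}$$
This is 2-summability in the positive direction.

We use Watson's theorem in the following form (Balser 2000, Chapters 4–6). Let $F_k=F^{(k)}(0+)/k!$. Under (2.4), the Borel transform
$$\hat F(\sigma)=\sum_k\frac{F_k\sigma^k}{\Gamma(1+k/2)}$$
converges for $|\sigma|<1/C_1$ and continues to $|\arg\sigma|<\beta$. For each $R'<R$, it is $O(e^{|\sigma|^2/R'^2})$ on $|\arg\sigma|\le3\beta/4$. Finally,
$$F(\epsilon)=\int_0^\infty\hat F(\sigma)\,e^{-\sigma^2/\epsilon^2}\,\frac{2\sigma}{\epsilon^2}\,d\sigma\qquad(0<\epsilon<R). \tag{2.5}$$
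A quotient of Borel summable functions is Borel summable if the denominator has a nonzero constant term.

## 3 Borel summability of the filter

### 3.1 The main theorem

In both cases below, $\rho^\epsilon(f)$ has a version that is analytic in $\epsilon>0$, and we use that version.

**Theorem 3.1.** *Assume (A) and fix $t>0$.*

*(1) Suppose there is no false track. Then there are deterministic $\beta,C_1>0$ such that, almost surely, $\rho^\epsilon(f)$ satisfies (2.4) on $\Sigma(\beta,R)$ for every polynomial $f$ and every $R$, with $C_0=C_0(Y,f,R)$. Hence $\pi^\epsilon(f)$ is Borel summable. For every $\epsilon>0$, almost surely,*
$$E[f(X_t)\mid\mathcal Y_t]=\frac{\int_0^\infty\hat\rho(f;\sigma)\,e^{-\sigma^2/\epsilon^2}\sigma\,d\sigma}{\int_0^\infty\hat\rho(1;\sigma)\,e^{-\sigma^2/\epsilon^2}\sigma\,d\sigma}. \tag{3.1}$$

*(2) Suppose false tracks exist and are all nondegenerate. Then, almost surely, there is a polynomial $f$ for which $\pi^\epsilon(f)$ is not Borel summable.*

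### 3.2 Heuristic argument

**(I) Finite-dimensional case.** Consider $\int e^{-S(\omega)/\epsilon^2}d\omega$ over $\mathbb R^N$. On the contour $\omega+i\theta\nabla S(\omega)$, the function $S$ acquires the imaginary part $\theta|\nabla S|^2$, to first order. If $0$ is the only critical point, the integrand then still decays when $\arg\epsilon$ slightly exceeds $\pi/4$. A second critical point pins the contour, and its contribution grows exponentially beyond that angle.

**(II) The original case.** On a contour of small slope, the complex Gaussian measure of each coordinate has total variation larger than one. The bounds therefore blow up as $N\to\infty$. Rotating every coordinate by the full angle $\arg\epsilon$, as in Doss (1980), avoids this loss but leaves the domain of analyticity.

We combine the two contours. The $i$-th Schauder coordinate is rotated fully up to a size of order $i^{1/4}$, and with small slope beyond it. The fully rotated parts add up to a uniformly small path. The remaining parts have summable Gaussian mass.

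### 3.3 Proof of the theorem

In both cases all critical points are nondegenerate, so there are finitely many.

**Coordinates.** We choose an orthonormal basis $(e_i)_{i\ge1}$ of $\mathbb H$ such that the critical points lie in the span of finitely many $e_i$, and
$$\|\omega\|_\infty\le C\|\omega\|,\qquad\text{where}\quad\|\omega\|=\sup_i\,i^{-1/4}|\omega_i|,\quad\omega=\sum_i\omega_ie_i. \tag{3.2}$$
To construct it, start from the Schauder basis, which satisfies (3.2). Smooth paths have Schauder coefficients $O(i^{-3/2})$. Hence the orthogonal projection onto the span of the critical points and of sufficiently many initial basis vectors is bounded for $\|\cdot\|$. A rotation inside this finite-dimensional span preserves (3.2) and gives the required basis.

Let $\Pi_n$ be the projection onto the first $n$ coordinates. Then $\|(1-\Pi_n)\omega\|_\infty\le Cn^{-1/4}|\omega|$.

Let $D(v)$ be the distance in $\mathbb H$ from $v$ to the critical set. For a critical point $\omega^*$, put
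$$E(v)=\min(1,D(v)^2)(1+S(v)),\qquad E_{\omega^*}(v)=\min(1,|v-\omega^*|^2)(1+S(v)).$$
Then $E\le E_{\omega^*}$, $E_{\omega^*}\ge c|v-\omega^*|^2$ and $E_0\asymp S$. Without false tracks, $E=E_0$.

**Lemma 3.2.** *There are an integer $n$ and a vector field $g$ on $\mathbb H$ with the following properties. The critical points lie in $\Pi_n\mathbb H$, and $g$ vanishes at them. The difference $g(v)-v$ is a smooth, compactly supported, $\Pi_n\mathbb H$-valued function of $\Pi_nv$. Finally, $DS(v)[g(v)]\ge cE(v)$.*

*Proof.* By (2.3), choose $L$ with $DS(v)[v]\ge1$ for $|v|\ge L$. Take a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,L]$, and set
$$g(v)=v+\chi(|\Pi_nv|)\,\Pi_n\nabla\Phi(\Pi_nv).$$
The second term is bounded uniformly in $n$. By (2.2), it contributes $O((1+S)^{1-1/(2\ell)})$ to $DS[g]$. So (2.3) proves the inequality outside a bounded set that does not depend on $n$.

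On that bounded set, $cD\le|\nabla S|\le CD$, by nondegeneracy and compactness of $\nabla\Phi$. For large $n$, the map $\Pi_n\nabla\Phi(\Pi_nv)-\nabla\Phi(v)$ vanishes at the critical points. Its derivative is $O(n^{-1/4})$ by Lemma 2.1. Therefore
$$DS[g]=(1-\chi)DS[v]+\chi|\nabla S|^2+O(n^{-1/4}D^2)\ge cD^2$$
for large $n$. ∎

Put $\Psi(v)=v+i\theta g(v)$, with $\theta>0$ small. The function $\tau\mapsto S(v+\tau g(v))-S(v)$ is holomorphic and $O(E(v))$ on a fixed disc. Write $\epsilon=|\epsilon|e^{i\alpha}$, with $0\le\alpha\le\pi/4+\beta$. Taylor's formula gives
$$\operatorname{Re}\,e^{-2i\alpha}S(\Psi v)\ge S(v)\cos2\alpha+(c\theta\sin2\alpha-C\theta^2)E(v). \tag{3.3}$$
Fix $\theta$ small, and then $\beta$ much smaller. For some $\kappa>0$ we obtain
$$\operatorname{Re}\,e^{-2i\alpha}S(\Psi v)\ge\kappa S(v)-C_*,\qquad\text{with }C_*=0\text{ in case (1)}. \tag{3.4}$$

**The contour.** Let $n'\ge n$, $\delta'>0$ and $N>n'$. For $u\in\mathbb R^N$, put $w_i=0$ if $i\le n'$. For $i>n'$, let $w_i$ be the point of $[-\delta'i^{1/4},\delta'i^{1/4}]$ nearest to $u_i$. Define
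$$v=u-w,\qquad\zeta(u)=\Psi(v)+e^{i\alpha}w. \tag{3.5}$$
Then $\|w\|\le\delta'$ and $v\cdot w\ge0$. The Jacobian $J$ of $\zeta$ satisfies $|J|\le C\,2^{\#\{i>n':\,v_i\ne0\}}$.

Fix $M,R>0$, and let $\mathbb L$ be $L^1(Q)$ restricted to $\{\|Y\|_\infty\le M\}$. Write
$$\mathcal G(\zeta)=f(\phi_t(\zeta))\exp\{\epsilon^{-1}I(H(\zeta))-\epsilon^{-2}S(\zeta)\}.$$
This is a holomorphic function with values in $\mathbb L$.

**Lemma 3.3.** *For every $\eta>0$ there are $\delta',K>0$, independent of $n',N,M,R,f$, with the following property. For each critical point $\omega^*$ and $|\epsilon|\le R$,*
$$\big\|e^{-I(H(\omega^*))/\epsilon}\mathcal G(\zeta(u))\big\|_{\mathbb L}\le C_{\eta,M,R,f}\exp\frac{-\operatorname{Re}e^{-2i\alpha}S(\Psi v)-\frac12|w|^2+\eta E_{\omega^*}(v)+K\|w\|^2}{|\epsilon|^2}.$$

*Proof.* We have $\Psi v\cdot w=(1+i\theta)\,v\cdot w$ and $\operatorname{Re}e^{-i\alpha}(1+i\theta)\ge0$. Hence
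$$\operatorname{Re}e^{-2i\alpha}\zeta\cdot\zeta\ge\operatorname{Re}e^{-2i\alpha}\Psi v\cdot\Psi v+|w|^2.$$

At any critical point $\omega$ we have $D\Phi(\omega)[w]=-\omega\cdot w=0$. By Lemma 2.1, $|\Phi(\zeta)-\Phi(\Psi v)|$ is therefore at most $C\|w\|(D+\|w\|)$ when $D\le1$. It is at most $C\|w\|(1+S)$ otherwise. Also, $\Delta=H(\zeta)-H(\Psi v)$ satisfies $\|\Delta\|_{L^2}^2\le C\|w\|^2(1+S)$. For small $\delta'$, these bounds give
$$|\Phi(\zeta)-\Phi(\Psi v)|+\|\Delta\|_{L^2}^2\le\tfrac\eta2E(v)+K\|w\|^2.$$

We estimate the rough part of the stochastic integral in mean:
$$E_Q|e^{I(\Delta)/\epsilon}|\le\exp(\|\Delta\|_{L^2}^2/2|\epsilon|^2).$$
The other part is estimated pathwise. Integration by parts and Lemma 2.1 give, on $\{\|Y\|_\infty\le M\}$,
$$|I(H(\Psi v)-H(\omega^*))|\le2M\|\dot H(\Psi v)-\dot H(\omega^*)\|_{L^1}\le CM\big(E_{\omega^*}^{1/2}+E_{\omega^*}^{1-1/(2\ell)}\big).$$
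Here we used Lipschitz continuity near $\omega^*$. Elsewhere we used $\|\dot\phi\|_{L^2}\le C(1+|v|)$ and the bound on $\nabla h$. After division by $|\epsilon|$, the right-hand side is at most $\eta E_{\omega^*}/4|\epsilon|^2+C_{\eta,M,R}$. The polynomial factor $f$ is absorbed in the same way. ∎

**Lemma 3.4.** *Let $\kappa',K'>0$ with $4K'\le\sqrt{n'}$. Uniformly in $N$ and $|\epsilon|\le R$,*
$$\int_{\mathbb R^N}\exp\frac{-\kappa'|v-\omega^*|^2-\frac12|w|^2+K'\|w\|^2}{|\epsilon|^2}\ \frac{|J|\,du}{(2\pi|\epsilon|^2)^{N/2}}\le C.$$

*Proof.* Without the term containing $K'$, the integrand is bounded by a product over coordinates. The first $n'$ factors have bounded mass. For $i>n'$, the $i$-th factor has mass at most $1+C\exp(-\delta'^2\sqrt i/2R^2)$. The product of these numbers converges.

With $w'=w/|\epsilon|$, we have
$$e^{K'\|w'\|^2}\le e^{K'}+\sum_{i>n'}e^{w_i'^2/4}\,1\{w_i'^2>\sqrt i\}.$$
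The $i$-th summand has integral at most $Ce^{-\sqrt i/4}$ against the $i$-th factor. These bounds are summable. ∎

**Analytic continuation.** For $\epsilon>0$, set
$$\rho_N^\epsilon=E_V[G(\epsilon,\Pi_NV)]=(2\pi\epsilon^2)^{-N/2}\int_{\mathbb R^N}\mathcal G(\omega)\,d\omega. \tag{3.6}$$
The series $\Pi_NV$ converges uniformly to $V$, almost surely and in all moments. The exponential in $G$ is continuous in $\xi$ and has norm one in $L^1(Q)$. Hence $\rho_N^\epsilon\to\rho^\epsilon(f)$ in $\mathbb L$.

At fixed $N$, Stokes' theorem lets us raise $\theta$ from $0$ and replace $\mathbb R^N$ by $\Psi(\mathbb R^N)$. This continues $\rho^\epsilon_N$ to $0\le\alpha<\pi/4+\beta$, and reflection covers negative $\alpha$. At each such $\epsilon$, we may then raise $\delta'$ from $0$ and pass to the contour (3.5). Along both deformations the integrand has Gaussian decay at infinity, by (3.3) and Lemma 3.3.

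Take $\eta$ small compared with $\kappa$, and then $n'$ large. By (3.4) and Lemmas 3.3 and 3.4, the functions $\rho_N^\epsilon$ are locally bounded on $\Sigma(\beta,R)$, uniformly in $N$. By Vitali's theorem they converge to an $\mathbb L$-valued holomorphic continuation of $\rho^\epsilon(f)$. Such a function has a version with holomorphic sample paths.

*Proof of Theorem 3.1 (1).* Fix $\epsilon$ and put $\xi=\zeta(u)/\epsilon$. For $\epsilon'$ close to $\epsilon$, a slight rotation and dilation of the contour gives
$$\rho_N^{\epsilon'}=(2\pi)^{-N/2}\int e^{-\xi\cdot\xi/2}G(\epsilon',\xi)\,d\xi.$$
We differentiate under the integral sign. To bound the derivatives, we apply Cauchy's estimate to $G(\cdot,\xi)$ on the disc $|\epsilon'-\epsilon|\le\delta''/\|\xi\|$.

On this disc, $\zeta'=\epsilon'\xi$ satisfies $\|\zeta'-\zeta\|\le\delta''$. The function $\bar H(\epsilon')=H(\epsilon'\xi)/\epsilon'$ is holomorphic there, and
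$$\|\partial_{\epsilon'}\bar H\|_{L^2}=\|\xi\|^2\,\frac{\|DH(\zeta')[\zeta']-H(\zeta')\|_{L^2}}{\|\zeta'\|^2}.$$
The quotient is bounded if $\|\zeta\|\le1$, because $H(0)=0$. It is $O((1+S(v))^{1/2}/\|\zeta\|)$ otherwise. Since $\|\zeta\|\le C|v|+\|w\|$, it follows that
$$\|\bar H(\epsilon')-\bar H(\epsilon)\|_{L^2}\le C\delta''\,\frac{S(v)^{1/2}+\|w\|}{|\epsilon|}.$$
The same bound without the factor $\delta''$ holds for $\bar H(\epsilon)$.

For small $\delta''$, the proof of Lemma 3.3 with $\omega^*=0$ therefore applies to $e^{-\xi\cdot\xi/2}G(\epsilon',\xi)$ on the whole disc. The difference $\bar H(\epsilon')-\bar H(\epsilon)$ is added to $\Delta/\epsilon$, and $\eta,K$ grow by at most a fixed factor.

Cauchy's estimate for the $k$-th derivative contributes the factor
$$k!\,(\|\xi\|/\delta'')^k\le C^kk!\,\Gamma(1+k/2)\exp\{\eta(S(v)+\|w\|^2)/|\epsilon|^2\}.$$
Now use (3.4) with $C_*=0$, take $\eta$ small and then $n'$ large, and apply Lemma 3.4. This gives (2.4) for $\rho_N^\epsilon$ in the norm of $\mathbb L$, uniformly in $N$. The constant $C_1$ does not depend on $M,R,f$. The bound passes to the limit $\rho^\epsilon(f)$.

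On $\Sigma=\Sigma(\beta,R)$, Sobolev's inequality gives $\sup_\Sigma|F|\le C\sum_{j\le3}\|F^{(j)}\|_{L^1(\Sigma)}$ for holomorphic $F$. Fubini's theorem and the Borel–Cantelli lemma then give (2.4) almost surely on $\{\|Y\|_\infty\le M\}$, with $C_1$ doubled. Let $M,R$ run through the integers and $f$ through the monomials. Formula (3.1) follows from (2.5). ∎

*Proof of Theorem 3.1 (2).* Let $S^*>0$ be the largest critical value, attained at $\omega^1,\dots,\omega^m$. Fix $\alpha\in(\pi/4,\pi/4+\beta)$. Since $S-S^*\le CE$ and $\beta$ is small, (3.3) gives
$$\operatorname{Re}e^{-2i\alpha}\{S(\Psi v)-S^*\}\ge|\cos2\alpha|\,(S^*-S(v))_++cE(v)\ge\kappa_\alpha\min_jE_{\omega^j}(v).$$
Choose $\eta$ small compared with $\kappa_\alpha$, and then $n'$ large. Split the integral over (3.5) according to the index that attains the minimum. With $I_j=I(H(\omega^j))$, this gives
$$\rho_N^\epsilon=\sum_{j=1}^me^{-S^*/\epsilon^2+I_j/\epsilon}\,R_{j,N}(\epsilon). \tag{3.7}$$

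In $R_{j,N}$, substitute $u=\omega^j+|\epsilon|u'$. Lemmas 3.3 and 3.4 leave room for an extra factor $e^{c\|u'\|^2}$. Hence the region $\|u'\|>L$ contributes $O(e^{-cL^2})$, uniformly in $N$ and $\epsilon$.

If $\|u'\|\le L$ and $\epsilon$ is small, then $v_i=0$ for all $i>n'$. Thus $\zeta-\omega^j$ is linear in $|\epsilon|u'$, apart from an $O(|\epsilon|^2)$ error in the first $n$ coordinates. The Taylor remainders of $\Phi$ and $H$ are controlled by $\|\zeta-\omega^j\|$, independently of $N$. Consequently, as $\epsilon\to0$ along the ray,
$$R_{j,N}(\epsilon)\to f(\phi_t(\omega^j))\,c_{j,N}\quad\text{in }\mathbb L,\text{ uniformly in }N.$$
Here $c_{j,N}$ is a Gaussian integral over a linear contour, and
$$c_{j,N}^2=(\det T_N)^{-1}\exp(q_N\cdot T_N^{-1}q_N).$$
The matrix $T_N$ is the compression of $\nabla^2S(\omega^j)$ to $\mathbb R^N$, and $q_N=(I(DH(\omega^j)e_i))_{i\le N}$.

The form $\nabla^2\Phi(\omega^j)$ is bounded for the uniform norm. By Goodman's theorem (Kuo 1975), such a form is of trace class on $\mathbb H$. Also,
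$$\sup_NE_Q|q_N|^2=E_V\|DH(\omega^j)V\|_{L^2}^2<\infty.$$
By nondegeneracy, $|c_{j,N}|$ therefore converges almost surely to some $c_j\in(0,\infty)$.

Choose polynomials $f_j$ equal to $1$ at $\phi_t(\omega^j)$ and to $0$ at the endpoints of all other critical points. In particular $f_j(x_t)=0$. In (3.7), let $N=N(\epsilon)$ grow so fast that $\rho^\epsilon_N-\rho^\epsilon$ is negligible. Then pass to an almost surely convergent subsequence. On the event that $I_j=\max_iI_i$, we obtain along this subsequence
$$\liminf|\rho^\epsilon(f_j)/\rho^\epsilon(1)|\ge c_j\Big/\sum_ic_i>0.$$
If $\pi^\epsilon(f_j)$ were Borel summable, it would tend to $f_j(x_t)=0$ on every ray with $\alpha-\pi/4$ small enough. Letting $\alpha$ run through the rationals and $M$ through the integers completes the proof. ∎

## 4 Application to nonlinear filtering

### 4.1 Models with and without false tracks

**Proposition 4.1.** *Under (A), there is no false track in each of the following cases.*

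*(a) $A(x_0)=0$ and $BB^\top$ is invertible.*

*(b) $d=1$ and every $h_j$ is monotone.*

*(c) The sensor is $\lambda h$ with $|\lambda|<\lambda_0$, where $\lambda_0>0$ depends on $A,B,h,x_0,t$.*

*Proof.* (a) Here $x_s\equiv x_0$, so (2.1) conserves $p\cdot A(\phi)-\frac12|B^\top p|^2+\frac12|H|^2$. This quantity equals $-\frac12|B^\top p_0|^2$ at time $0$, and is nonnegative at time $t$. Hence $p_0=0$ and the solution is constant.

(b) Put $\psi=\phi-x$. Monotonicity gives $\psi\,\nabla h(\phi)^\top H\ge0$. Thus $(p\psi)^{\boldsymbol\cdot}\le k_s\,p\psi-|B^\top p|^2$ for a bounded function $k$. Since $p\psi$ vanishes at both ends, an integrating factor gives $B^\top p\equiv0$.

(c) Taylor's formula for $|\omega|\le1$, and (2.3) for $|\omega|\ge1$, give $D\Phi(\omega)[\omega]\ge-C|\omega|^2$. The radial derivative of $\frac12|\omega|^2+\lambda^2\Phi$ is then at least $(1-C\lambda^2)|\omega|^2$. ∎

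Case (a) covers the perturbed linear model of Kurisaki (2025) with sensor $c\xi+\nu\xi^\ell$. It does so for every $\ell\ge2$, all real $a,c$ and every $\nu>0$, so the sensor need not be injective. Case (c) covers his small-system-noise model, under (A) and with additive noise, for $\epsilon<\lambda_0$.

**Example 4.2.** Case (2) of Theorem 3.1 does occur. Take $d=1$, $A=B=1$, $x_0=-1$ and $h=\lambda x^2$, with $t\in[2,3]$. Exactly two paths have $H=0$, namely $s-1$ and $-|s-1|$. For large $\lambda$, the set $\{S\le4\}$ splits into two weakly compact parts, uniformly close to these paths. A minimizer over the second part is a false track.

All false tracks are nondegenerate for almost every $t$. Indeed, they solve $\ddot\phi=2\lambda^2\phi(\phi^2-x_s^2)$ with $\phi_0=-1$ and $\dot\phi_t=1$. Apply Sard's theorem to the shooting equation $\dot\phi_t=1$ in the variables $(\dot\phi_0,t)$. This covers all solutions with $\ddot\phi_t\neq0$.

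The remaining false tracks end at $0$ or at $-x_t$. For either endpoint, $\phi_0=-1$ is an analytic equation in $t$. If its solutions accumulated, the a priori bound from (2.3) would let us continue the identity down to $t=0$. This is impossible, since $\phi_t\to-1$ as $t\to0$.

### 4.2 The resummed filter

Assume there is no false track, and take $\beta,C_1$ from Theorem 3.1. We use conformal mapping of the Borel plane, as in Le Guillou and Zinn-Justin (1977). Put $\gamma=\beta/\pi$, $b=\gamma/(1+3\gamma)$, and
$$\varphi(z)=\delta_1\Big\{\Big(\frac{1+z}{1-z}\Big)^\gamma-1\Big\}.$$
Choose $\delta_1>0$ so small that $\varphi$ maps the unit disc into $\{|\sigma|<1/2C_1\}\cup\{|\arg\sigma|<3\beta/4\}$. Let $[\,\cdot\,]_N$ denote the Taylor polynomial of degree $N$ at $0$, and define
$$w_{N,k}(\epsilon)=\frac1{\Gamma(1+k/2)}\int_0^{N^b}[\varphi^k]_N(\varphi^{-1}(\sigma))\,e^{-\sigma^2/\epsilon^2}\frac{2\sigma}{\epsilon^2}\,d\sigma.$$
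These weights depend neither on the observations nor on $f$. They take the place of the powers $\epsilon^k$.

**Theorem 4.3.** *Assume (A) and that there is no false track at time $t$. For every $\epsilon>0$ and every polynomial $f$, almost surely as $N\to\infty$,*
$$\frac{\sum_{k\le N}w_{N,k}(\epsilon)\rho_k(f)}{\sum_{k\le N}w_{N,k}(\epsilon)\rho_k(1)}=E[f(X_t)\mid\mathcal Y_t]+O\big(e^{-N^{2b}/2\epsilon^2}\big).$$

*Proof.* The function $\hat\rho\circ\varphi$ is holomorphic in the unit disc. Its Taylor polynomial of degree $N$ is $\sum_{k\le N}\rho_k[\varphi^k]_N/\Gamma(1+k/2)$.

Let $T=N^b$ and $r=\varphi^{-1}(2T)$. The Taylor coefficients of $\varphi$ are nonnegative, so $|\varphi|\le2T$ on $|z|\le r$. Since $R$ is arbitrary in Theorem 3.1, we have $|\hat\rho\circ\varphi|\le Ce^{T^2}$ there.

Moreover, $\varphi^{-1}(T)/r\le1-cT^{-1/\gamma}$ and $NT^{-1/\gamma}=T^3$. The Taylor error on $[0,\varphi^{-1}(T)]$ is thus $O(T^{1/\gamma}e^{T^2-cT^3})$. The part of (2.5) with $\sigma>T$ is $O(e^{-T^2/2\epsilon^2})$. Apply this to $f$ and to $1$, and use $\rho^\epsilon(1)>0$. ∎

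### 4.3 Divergence for the cubic sensor

For (1.2), write $E[\xi_t\mid\mathcal Y_t]\sim\sum_nm_n\nu^n$. By Proposition 4.1 (a), Theorem 4.3 applies for every $t$ and every $\nu>0$. We now show that the reweighting cannot be omitted. For a related non-analyticity result in a static scalar channel, see Zhang (2026).

**Theorem 4.4.** *Let $a,c\in\mathbb R$. For Lebesgue-almost every $t>0$, almost surely,*
$$0<\limsup_{n\to\infty}\big(|m_n|/n!\big)^{1/n}<\infty.$$

Positivity of Wick sums, as in Jaffe (1965), will give a lower bound at the observation path $y=0$. The next lemma transfers such a bound to Brownian paths. In this subsection, $e_0(s)=s/\sqrt t$ and $e_i(s)=\sqrt{2t}\sin(\pi is/t)/(\pi i)$, and $\partial_i$ is the derivative in the direction $e_i$. Under $Q$ we have $Y=\sum_ig_ie_i$, with independent standard normal $g_i$.

**Lemma 4.5.** *For infinitely many $n$, let $P_n$ be a continuous polynomial of degree at most $5n$ on $C_0([0,t];\mathbb C)$. Suppose that $|P_n(y)|\le1$ for $\|y\|_\infty\le n^{1/4}$, and that $|\partial_0P_n(0)|\ge e^{-Kn}$. Then $Q(|P_n(Y)|\ge e^{-K'n})\to1$ for some $K'$.*

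*Proof.* (i) We first find a set, not too small, on which $P_n$ is large. By Bernstein's inequality there is $\tau\in[-1,1]$ such that $P=P_n(\tau e_0+\cdot)$ satisfies $|P(0)|\ge e^{-Kn}/5n$.

Let $N=n^7$ and $Y'=\sum_{i>N}g_ie_i$. Gaussian concentration gives $Q(\|Y'\|_\infty>C+x)\le e^{-Nx^2/C}$. Also, $|P_n(y)|\le\max(1,n^{-1/4}\|y\|_\infty)^{5n}$. Hence $\sup_{\|y\|_\infty\le1}|P(Y'+y)|$ has $L^4$ norm at most $2$ for large $n$.

Inverting the heat operator on polynomials, first in finitely many coordinates and then in the limit, gives
$$P(0)=\sum_{2k\le5n}\frac{(-1/2)^k}{k!}\sum_{i_1,\dots,i_k>N}E_Q[\partial_{i_1}^2\cdots\partial_{i_k}^2P(Y')].$$
By Cauchy's estimate, each expectation is at most $2(Cn)^{2k}\prod_li_l^{-2}$ in modulus. By Gaussian integration by parts, it is also at most $\sqrt{(2k)!}\,\|P(Y')\|_{L^2}$. Take the geometric mean of these bounds, with weights $2/3$ and $1/3$. Since $n^2\sum_{i>N}i^{-4/3}\to0$, we obtain
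$$|P(0)|\le3\|P(Y')\|_{L^2}^{1/3}.$$

By the Paley–Zygmund inequality, there is $K_1$ such that the event $\{|P(Y')|\ge e^{-K_1n},\ \|Y'\|_\infty\le C+1\}$ has probability at least $e^{-K_1n}$. Require in addition that $g_0-\tau,g_1,\dots,g_N$ be at most $e^{-2K_1n}$ in modulus. For large $n$, $P_n$ is 1-Lipschitz on any fixed ball. With $r=n^{1/8}$ and $L=2K_1n$, the open set
$$\mathcal O=\{\|y\|_\infty<r,\ |P_n(y)|>e^{-L}\}$$
therefore satisfies $Q(\mathcal O)\ge e^{-n^9}$.

(ii) Let $y\in\mathcal O$, and let $y'$ be real with $\|y'\|_\infty\le r$. The function $F(z)=P_n(y+z(y'-y))$ is bounded by one on $|z|\le r/4$. By Jensen's formula, it has $j\le L/\log(r/8)$ zeros $z_1,\dots,z_j$ in $|z|<2$. Removing their Blaschke factors and applying Harnack's inequality gives
$$|F(z)|\ge e^{-3L}\prod_{i\le j}\frac{2|z-z_i|}{r}\qquad(|z|\le1).$$
Let $\lambda=n^{10}$. By Pólya's lemma, $\prod_i|z-z_i|\ge(4\lambda)^{-j}$ for real $z$ outside a set of length $1/\lambda$. So, for large $n$, the closed set
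$$\mathcal E=\{\|y\|_\infty\le r,\ |P_n(y)|\ge e^{-100L}\}$$
fills at least the fraction $1-1/\lambda$ of the segment $[y,y']$.

(iii) We use the geometric lemma of Nazarov, Sodin and Volberg (2003). Let $\mu$ be a log-concave probability measure on a finite-dimensional convex set $\mathcal F$, and let $\mathcal E\subset\mathcal F$ be closed. Let $\mathcal E_\lambda$ consist of the points $y\in\mathcal E$ such that $\mathcal E$ fills at least the fraction $1-1/\lambda$ of every segment in $\mathcal F$ through $y$. Then $\mu(\mathcal E_\lambda)\le\mu(\mathcal E)^\lambda$.

Apply this to the partial sums of $Y$, conditioned on the ball of radius $r$, and pass to the limit by the portmanteau theorem. By (ii),
$$Q(\mathcal E)\ge Q(\|Y\|_\infty<r)\,Q(\mathcal O)^{1/\lambda},$$
and this tends to one by (i). ∎

*Proof of Theorem 4.4.*

**Step 1: upper bound.** By Theorem 3.2 of Kurisaki (2025), the linear smoother given the observation path $y$ is the law of $\xi=\mu+Z$. Here $Z$ is a centred Gaussian diffusion with bounded linear drift coefficient, and $\mu_s=c\int_0^t\mathcal K(s,u)\,dy_u$. With $\varkappa^2=a^2+c^2$, the covariance of $Z$ is
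$$\mathcal K(s,u)=\frac{\sinh\varkappa s}{\varkappa}\,\frac{R(t-u)}{R(t)}\quad(s\le u),\qquad R(x)=\cosh\varkappa x-a\frac{\sinh\varkappa x}{\varkappa}.$$
As formal series,
$$\sum_nm_n\nu^n=\frac{E[\xi_te^{\nu U_1-\nu^2U_2/2}]}{E[e^{\nu U_1-\nu^2U_2/2}]},\qquad U_1=\int_0^t\xi^3dy-c\int_0^t\xi^4ds,\quad U_2=\int_0^t\xi^6ds.$$
Define the $dy$-integrals by integration by parts. Then $m_n$ is a continuous polynomial in $y$ of degree at most $4n+1$, and $\|\mu\|_{C^1}\le C\|y\|_\infty$. The $L^q$ norms of $\xi_t,U_1,U_2$ are at most $C(\sqrt q+\|y\|_\infty)^j$, with $j=1,4,6$ respectively.

Let $\|y\|_\infty\le n^{1/4}$ and $1\le k\le n$, and put $\Theta=k+\sqrt n$. By Hölder's inequality, the $k$-th coefficient of the denominator is at most
$$C^k\sum_{i+2j=k}\frac{\Theta^{2i+3j}}{i!\,j!}\le C'^k\sum_{i+2j=k}(\Theta^2/k)^{i+j}\Theta^j\le(C''n)^k.$$
The numerator obeys the same bound with an extra factor $C\sqrt n$. Dividing the two series gives
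$$|m_n(y)|\le(C_2n)^n\qquad(\|y\|_\infty\le n^{1/4}). \tag{4.1}$$
This proves the upper bound.

**Step 2: rescaling.** Let $z_s=Z_{ts}/\sqrt t$ for $0\le s\le1$. Differentiating at $y=0$ gives $\partial_0m_n(0)=t^{2n+1/2}\Lambda_n(t)$, where
$$\sum_n\Lambda_n(t)x^n=\frac{E[z_1\int_0^1(ctz+xz^3)ds\ e^{-U}]}{E[e^{-U}]},\qquad U=xct\int_0^1z^4ds+\frac{x^2}2\int_0^1z^6ds.$$
The covariance $\mathcal K(ts,tu)/t$ is holomorphic in $t$ on a complex neighbourhood of any interval $[0,T]$. At $t=0$ it equals $s\wedge u$. By Wick's formula and the estimate of Step 1, $\Lambda_n$ is holomorphic on this neighbourhood and $|\Lambda_n|\le(Cn)^n$.

**Step 3: lower bound at $t=0$.** Now $z$ is a Brownian motion. Put $\mathcal U=\int_0^1z^6ds$ and
$$d_k=\frac{E[\mathcal U^k]}{k!},\qquad n_k=\frac{E[z_1\int_0^1z^3ds\ \mathcal U^k]}{k!},\qquad l_k=(-2)^k\Lambda_{2k+1}(0).$$
Then $n_k=\sum_jl_jd_{k-j}$. Since $\mathcal U\ge(\int_0^1z\,ds)^6$,
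$$E[\mathcal U^k]/E[\mathcal U^{k-1}]\ge E[\mathcal U^k]^{1/k}\ge c_0k^3.$$
Hence $d_k\ge c_0k^2d_{k-1}$, and so $j!^2d_{k-j}\le c_0^{-j}d_k$.

Suppose that $(|\Lambda_n(0)|/n!)^{1/n}\to0$. Then $|l_j|\le C(c_0/2)^jj!^2$, and $n_k/d_k$ is bounded.

On the other hand, $E[z_1z_u]\ge E[z_sz_u]\ge0$, so Wick's formula gives $k!\,n_k\ge E[\mathcal U^k\int_0^1z^4ds]$. For every $L$,
$$E\Big[\mathcal U^k;\int_0^1z^4ds\le L\Big]\le L^kE\|z\|_\infty^{2k}\le(CLk)^k=o(E[\mathcal U^k]).$$
Thus $n_k/d_k\to\infty$, a contradiction.

**Step 4: conclusion.** The functions $u_n=n^{-1}\log(|\Lambda_n|/n!)$ are subharmonic and uniformly bounded above near $[0,T]$. Suppose $u_n\to-\infty$ on a subset of $(0,T]$ of positive length. By Egorov's theorem, the convergence is uniform on a compact set of positive length. The two-constants theorem then gives $u_n(0)\to-\infty$, contrary to Step 3.

Hence, for almost every $t$, the polynomials $P_n=m_n/(C_2n)^n$ satisfy the assumptions of Lemma 4.5 along a subsequence. It follows that $|m_n|\ge e^{-K'n}(C_2n)^n$ infinitely often, almost surely. ∎

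## 5 Discussion

The coefficients $\rho_k$ involve only derivatives of the model along the trajectory $x$. Theorem 3.1 shows that, without false tracks, they nevertheless determine all conditional moments at every noise level. When the critical points are nondegenerate, summability is decided by the deterministic boundary value problem (2.1).

All results are for a fixed time. We claim no uniformity as $t\to\infty$, and the exponent $b$ in Theorem 4.3 is not optimized. Our assumptions exclude state-dependent noise and superlinear drifts such as that of the Lorenz system. We have not treated degenerate false tracks, and we do not know whether Theorem 4.4 has any exceptional times.
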